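\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Def}{Definition}[section]
\newcommand{\re}{\mathbb{R}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}\ }
\def\qed{\hfill\vrule height6pt width6pt depth0pt}

\begin{document}

\title{On the number of dominations needed to reach the core in spatial voting situations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spatial voting by finitely many voters with Euclidean preferences and ideal points in a convex policy set. Bhattacharya and Ciardiello (2026) proved that, under simple majority with an even number of voters and some non-degeneracy conditions, a singleton interior core is reached from every policy by finitely many dominations. We prove this for \emph{every} voting rule and \emph{every} configuration of ideal points, provided that the core meets the relative interior of the policy set. Moreover, the number of dominations has a bound independent of the initial policy. In their setting, with an unrestricted policy set, we find the worst-case number exactly in the plane and to within one in every dimension. It cannot be bounded in terms of the number of voters and the dimension. Finally, we show that accessibility can fail under simple majority if the core lies on the boundary, or if Euclidean preferences are replaced by smooth strictly concave ones.
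\end{abstract}

\noindent{\em Keywords:} Spatial Voting Situations; Core; Accessibility; Voting Rules.

\section{Introduction}

A policy in the core of a voting situation stays in place once it is adopted. Whether sincere voting can lead to such a policy is a separate matter. With an odd number of voters, simple majority and the usual convexity assumptions, a core policy defeats every other policy in one vote (Cox, 1987). With an even number of voters this typically fails (Bhattacharya and Ciardiello, 2022), and one has to consider sequences of votes.

The closest earlier work is Bhattacharya and Ciardiello (2026). They take simple majority and an even number of Euclidean voters, with distinct ideal points of which no three are collinear. They assume that the core is one interior policy which is nobody's ideal point, and show that finitely many dominations lead to it from any other policy. They give no bound on the number of dominations, and they ask for results under weaker assumptions.

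Our main result keeps Euclidean preferences and a weak form of interiority, and discards the other assumptions. The rule may be a supermajority, may be weighted, or may have veto players. The ideal points are arbitrary, and the core may have any dimension. We show that if some core policy is relatively interior to the policy set, then there is a number $T$, depending on the voting situation, such that at most $T$ dominations lead from any policy into the core. Two examples show that neither of the retained assumptions can simply be omitted.

The general bound comes from a compactness argument and is not explicit. In the setting of Bhattacharya and Ciardiello we obtain explicit bounds in terms of the largest angle $\theta$ between two lines joining the core to ideal points. For instance, if the policy set is the plane, the worst case requires exactly $\lceil \pi/(2\theta)+1/2\rceil$ dominations.

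Sequences of majority votes have mostly been studied when the core is empty: see McKelvey (1976) and, for limits on agenda control, Feld et al. (1989). For transferable utility games, Sengupta and Sengupta (1996) proved that a non-empty core is accessible, and K\'oczy (2006) bounded the number of steps in terms of the number of players alone. Our formula shows that no bound of that kind exists here, even for four voters in the plane.

There is also a connection with the relaxation method for linear inequalities. Motzkin and Schoenberg (1954) showed that successive reflections in a most violated inequality reach the solution set in finitely many steps if that set has full dimension. Our main difficulty is the case they leave without finite termination, that of a lower-dimensional solution set. Under simple majority in two or more dimensions the core is always of this kind. In addition, our paths must remain in the policy set.

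Section 2 sets up the model and collects some known facts. Section 3 states and proves the results. Section 4 concludes.

\section{Preliminary definitions, notation and the initial ideas}

The policy set is a convex set $Z\subseteq\re^k$, $k\ge1$, and $N$ is a finite set of voters. Voter $i$ has an ideal point $\bar x_i\in Z$. Ideal points may coincide, and are then counted with multiplicity. Except in Proposition 3(ii), pay-offs are Euclidean: $u_i(x)=-|x-\bar x_i|^2$.

A {\em voting rule} is any non-empty family $\mathcal W$ of non-empty subsets of $N$, the winning coalitions. {\em Simple majority} is the rule $\{S:\#S>\#N/2\}$. We call $G=\langle Z,N,(u_i)_{i\in N},\mathcal W\rangle$ a {\em voting situation}.

\begin{Def}[Domination and the core]
For $x,y\in Z$ we write $x\succ y$ if there is $S\in\mathcal W$ with $u_i(x)>u_i(y)$ for all $i\in S$. The core $K$ is the set of undominated policies.
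\end{Def}

\begin{Def}[Access time]
A path of length $m$ from $y$ is a sequence $y=y_0,\dots,y_m$ in $Z$ with $y_{s+1}\succ y_s$ for all $s<m$. We denote by $\tau(y)$ the least length of a path from $y$ ending in $K$, with $\tau(y)=\infty$ if there is none. We put $T(G)=\sup_{y\in Z}\tau(y)$.
\end{Def}

Let $P_S$ be the convex hull of the ideal points of the members of $S$, and let $C=P_N$. We write $\ri$ for relative interior and $\cone(B)$ for the set of non-negative combinations of the vectors in $B$, with $\cone(\emptyset)=\{0\}$. For a unit vector $a$, $R_ax=x-2(a\cdot x)a$ is the reflection in the hyperplane $a^\perp$. Angles involving a line are taken in $[0,\pi/2]$. We often use the identity
\begin{equation}\label{id}
|y-q|^2-|x-q|^2=|y-p|^2-|x-p|^2+2(x-y)\cdot(q-p).
\end{equation}
In particular, its left side is an affine function of $q$.

The next three facts are known. The first is standard convex analysis, and the third is the counting argument behind the conditions of Plott (1967).

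\head{Fact 1} {\em The nearest-point projection $\pi_P$ onto a non-empty closed convex set $P$ is continuous, and
$$|\pi_P(y)-q|^2\le|y-q|^2-|y-\pi_P(y)|^2\quad\text{for all }q\in P.$$
If $P=\{x:b\cdot x\ge0\text{ for all }b\in B\}$ with $B$ finite, then $\pi_P(y)-y\in\cone(B)$.}

\head{Fact 2} {\em $K=\bigcap_{S\in\mathcal W}P_S$. If $S\in\mathcal W$ and $y\in Z\setminus P_S$, then $\pi_{P_S}(y)\succ y$. If $x\succ y$, then $|x-p|<|y-p|$ for all $p\in K$.}

\head{Proof.} The second statement follows from Fact 1. If all members of $S$ prefer $x$ to $y$, then by (\ref{id}) every point of $P_S$ is strictly closer to $x$ than to $y$, and in particular $y\notin P_S$. The other two statements follow. \qed

\head{Fact 3} {\em Let $v_1,\dots,v_m$ be non-zero vectors. Suppose that, for each $w$ orthogonal to none of them, at most $m/2$ of them satisfy $w\cdot v_l>0$. Then they can be partitioned into pairs pointing in opposite directions.}

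\head{Proof.} Using both $w$ and $-w$, we see that the count is exactly $m/2$. Fix a line $\re e$. Choose $w\perp e$ which is orthogonal to no $v_l$ outside this line. Comparing the counts for $w+\varepsilon e$ and $w-\varepsilon e$, with $\varepsilon>0$ small, shows that the two halves of the line contain equally many of the vectors. \qed

\medskip
Call $G$ a {\em paired situation} if the rule is simple majority, $k\ge2$, $\#N=2n\ge4$, and $K=\{x_0\}$, where $x_0$ is interior to $Z$ and is not an ideal point. By Fact 2, an open half-space with $x_0$ on its boundary then contains at most $n$ ideal points. By Fact 3, the voters form $n$ pairs, with $x_0$ strictly between the ideal points of each pair. Moreover,
\begin{equation}\label{pair}
x\succ y\iff\text{both members of some pair prefer $x$ to $y$.}
\end{equation}
Indeed, every majority contains a pair. Conversely, if a pair prefers $x$, the affine function (\ref{id}) is positive at $q=x_0$, and hence at an ideal point of each other pair. This gives $n+1$ votes.

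Let $L_1,\dots,L_n$ be the lines through the pairs, and let $\theta$ be the largest angle between two of them. By (\ref{pair}) and Fact 2, $K$ is the intersection of the $n$ segments joining paired ideal points. Since $K$ is a singleton, $0<\theta\le\pi/2$.

\section{The results and their proofs}

In our notation, the theorem of Bhattacharya and Ciardiello (2026) reads as follows.

\head{Proposition 0} {\em Let $G$ be a paired situation whose ideal points are distinct, with no three collinear. Then $\tau(y)<\infty$ for every $y\in Z$.}

\medskip
Our main result is the following.

\head{Proposition 1} {\em Let $G$ be a voting situation with Euclidean preferences and an arbitrary voting rule. If $K$ meets $\ri Z$ or $\ri C$, then $T(G)<\infty$.}

\medskip
Thus, when $Z=\re^k$, it suffices that the core be non-empty. Under simple majority the hypothesis is often automatic for every $Z$.

\head{Corollary} {\em Under simple majority with Euclidean preferences, $T(G)<\infty$ in each of the following cases:

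(a) $K$ contains a point which is not an ideal point;

(b) $K\neq\emptyset$, and the ideal points are distinct, with no three collinear.}

\medskip
For paired situations the dominations can be counted.

\head{Proposition 2} {\em Let $G$ be a paired situation and put $T_\theta=\lceil\frac{\pi}{2\theta}+\frac12\rceil$. Let $Z$ contain the closed ball of radius $r>0$ about $x_0$, and let $R=\max_i|\bar x_i-x_0|$.

(i) $T(G)\ge\lceil\frac{\pi}{2\theta}\rceil\ge T_\theta-1$. If $k=2$ or $\#N=4$, then $T(G)\ge T_\theta$.

(ii) If $r\ge R$ (for instance, if $Z=\re^k$), then $T(G)\le T_\theta$.

(iii) In general, $T(G)\le T_\theta+m+1$ for every integer $m\ge1$ with $R\cos^m\theta\le r$.}

\medskip
The last result concerns the two hypotheses of Proposition 1.

\head{Proposition 3} {\em Under simple majority in the plane, a singleton core can be inaccessible from some policies in each of the following settings.

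(i) There are four Euclidean voters with distinct ideal points, and the core lies on the boundary of $Z$.

(ii) There are six voters with real-analytic, strictly concave pay-offs on a rectangle $Z$. Their ideal points are interior and distinct, with no three collinear. The core is interior and is not an ideal point. Here the paths from some open set of policies even stay a fixed positive distance away from the core.}

\medskip
We begin with two lemmata on linear inequalities, which describe domination near a point of the core.

A {\em system} $(A,B)$ in a finite-dimensional Euclidean space $V$ consists of a finite set $A$ of unit vectors and a subset $B\subseteq A$. Put
$$Q=\{x:a\cdot x\ge0\ \ \forall a\in A\},\qquad \Omega=\{x:b\cdot x\ge0\ \ \forall b\in B\},$$
$$D=\bigcup_{a\in A}\cone(B\cup\{a\}).$$
Here $Q$ plays the part of the core and $\Omega$ that of the policy set. A {\em move} $y\to x$ is a pair of points of $\Omega$ with $|x|<|y|$ and $x-y\in D$. The system is {\em solvable in $T$ moves} if from every point of $\Omega$ some sequence of at most $T$ moves leads into $Q$. It is {\em regular} if some $c\in Q$ satisfies $b\cdot c>0$ for all $b\in B$. Note that $q\cdot v\ge0$ for $q\in Q$ and $v\in D$.

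\head{Lemma 1} {\em Let $X$ be the solution set of finitely many inequalities $a_j\cdot x\ge\beta_j$ $(j\in J)$ with $|a_j|=1$. Let $Y$ be the solution set of those with $j\in J_0\subseteq J$. For $p\in X$ put
$$A_p=\{a_j:j\in J,\ a_j\cdot p=\beta_j\},\qquad B_p=\{a_j:j\in J_0,\ a_j\cdot p=\beta_j\}.$$
Suppose that $(A_p,B_p)$ is solvable in $T$ moves. Then there is an open ball $U$ about $p$ such that each $y_0\in Y\cap U$ starts a sequence $y_0,\dots,y_m$ in $Y$ with $m\le T$, $y_m\in X$ and, for each $s<m$,
$$|y_{s+1}-p|<|y_s-p|,\qquad y_{s+1}-y_s\in\cone(B_p\cup\{a\})\ \text{ for some }a\in A_p.$$}

\head{Proof.} Choose $U$ so that the inequalities which are strict at $p$ hold throughout $U$. Take a sequence of at most $T$ moves of $(A_p,B_p)$ from $y_0-p$ to a solution of that system, and translate it by $p$. The translated sequence stays in $U$, so the inequalities strict at $p$ hold all along it. The system itself takes care of the others. \qed

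\head{Lemma 2} {\em Every regular system is solvable in $T$ moves for some finite $T$.}

\medskip
The idea is to show that the points from which $Q$ is hard to reach, if there are any, form a set with so many symmetries that it is the whole space. Step 4 adapts an averaging argument of Burchard, Chambers and Dranovski (2017, Lemma 5.1), who used it to pass from one-sided to two-sided invariance under reflections. Step 5 uses the usual averaging argument for an irreducible group, and the Lie product formula.

\head{Proof.} We use induction on $\#A$. If $A=\emptyset$, then $Q=V$ and there is nothing to prove.

\step{Step 1: Reductions.} Components orthogonal to $A$ play no role, so we assume that $A$ spans $V$. Suppose that $A$ is the union of two non-empty, mutually orthogonal sets. Then $V$, $\Omega$ and $Q$ split as products. Both factor systems are regular, and a move in one factor is a move of $(A,B)$. The induction hypothesis, applied to one factor after the other, finishes the proof.

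So assume that there is no such splitting. Then
\begin{equation}\label{irr}
\text{$\{0\}$ and $V$ are the only subspaces invariant under all $R_a$, $a\in A$.}
\end{equation}
To see this, let $W$ be invariant. If $a\cdot w\ne0$ for some $w\in W$, then $a$ is a multiple of $w-R_aw\in W$. Hence $A\subseteq W\cup W^\perp$, so $A$ lies wholly in $W$ or wholly in $W^\perp$.

\step{Step 2: The exceptional set.} Let $O_t$ be the interior, in the topology of $\Omega$, of the set of points from which at most $t$ moves lead into $Q$. These sets increase with $t$ and are invariant under positive scaling. Put
$$M=\{0\}\cup\Big(\Omega\setminus\bigcup_tO_t\Big).$$
This set is closed and invariant under positive scaling. Let $\Sigma$ be the unit sphere. If $M=\{0\}$, the compact set $\Omega\cap\Sigma$ lies in a single $O_T$, and the Lemma follows. So suppose that $M\ne\{0\}$. We derive a contradiction, starting from three properties of $M$.

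If $y\to x$ and $x\in O_t$, then $y\in O_{t+1}$. Indeed, for $y'\in\Omega$ close to $y$, the point $x'=\pi_\Omega(x+y'-y)$ is close to $x$. Thus $x'\in O_t$ and $|x'|<|y'|$, while $x'-y'\in D$ by Fact 1. It follows that
\begin{equation}\label{inv}
y\in M,\quad x\in\Omega,\quad |x|\le|y|,\quad x-y\in D\quad\Longrightarrow\quad x\in M.
\end{equation}
For if $x\neq y$, then $y\ne0$ and $y\to(1-\varepsilon)x+\varepsilon y$ for $0<\varepsilon<1$. These points therefore lie in $M$, and so does their limit $x$.

Next, $M\cap Q=\{0\}$. Take $p\in Q\setminus\{0\}$. Since $A$ spans $V$, the set $A_p=A\cap p^\perp$ is smaller than $A$. The system $(A_p,B\cap p^\perp)$ is regular, with the same $c$. So the induction hypothesis and Lemma 1 apply, with $X=Q$ and $Y=\Omega$. The increments of the resulting sequences are orthogonal to $p$. By (\ref{id}) with $q=0$, these sequences consist of moves of $(A,B)$. Hence $p$ belongs to some $O_t$.

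Finally,
\begin{equation}\label{polar}
q\cdot y\le0\quad\text{for all }q\in Q,\ y\in M.
\end{equation}
Suppose this fails for some $q$, and let $y$ maximize $q\cdot y$ on $M\cap\Sigma$. Since $y\notin Q$, there is $a\in A$ with $a\cdot y<0$. The point $x=\pi_\Omega(y-(a\cdot y)a)$ has $|x|<1$ and $x-y\in D$. So $x\in M$ by (\ref{inv}), and $q\cdot x\ge q\cdot y>0$. Then $x/|x|$ contradicts the choice of $y$.

\step{Step 3: One-sided invariance under reflections.} Let $c$ be as in the definition of regularity, taking $c=0$ if $B=\emptyset$. Let $F$ be the non-empty compact set of maximizers of $c\cdot y$ on $M\cap\Sigma$. We claim that
\begin{equation}\label{fold}
y\in F,\quad a\in A,\quad a\cdot y<0\quad\Longrightarrow\quad R_ay\in F.
\end{equation}
Put $z=R_ay$. Among the unit vectors $x$ with $x-z\in\cone(B)$, choose one maximizing $c\cdot x$. It lies in $\Omega$: if $b\cdot x<0$ for some $b\in B$, then $R_bx$ would be a better choice. Since $x-y\in D$, (\ref{inv}) gives $x\in M$. Therefore
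$$c\cdot y\ge c\cdot x\ge c\cdot z\ge c\cdot y.$$
As $c$ has positive inner product with every non-zero element of $\cone(B)$, we get $x=z$. Thus $z\in F$.

\step{Step 4: Two-sided invariance.} Let $h(v)=\max_{y\in F}y\cdot v$. For $a\in A$ and $a\cdot v>0$ we have $h(R_av)\le h(v)$. Indeed, let $y\in F$. If $a\cdot y\ge0$, then $y\cdot R_av\le y\cdot v$. If $a\cdot y<0$, then $y\cdot R_av=R_ay\cdot v\le h(v)$ by (\ref{fold}).

Put $g=\int_{|v|\le1}h(v)\,v\,dv$. (Up to a positive factor, this is the Steiner point of the convex hull of $F$.) For every unit vector $e$,
\begin{equation}\label{st}
g\cdot e=\int_{|v|\le1,\ e\cdot v>0}\big(h(v)-h(R_ev)\big)(e\cdot v)\,dv.
\end{equation}
Taking $e=a\in A$ shows that $g\in Q$. Hence $h(g)\le0$ by (\ref{polar}). If $g\ne0$, take $e=g/|g|$. Since $h$ is sublinear, for $e\cdot v>0$ we have
$$h(v)\le h(R_ev)+2(e\cdot v)h(e)\le h(R_ev).$$
Then (\ref{st}) gives $|g|\le0$, which is absurd. So $g=0$.

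For $e=a\in A$, the continuous non-negative integrand in (\ref{st}) must now vanish. Thus $h\circ R_a=h$. Since $F=\{v\in\Sigma:h(v)=1\}$, we obtain $R_aF=F$ for all $a\in A$. By (\ref{irr}), $F$ spans $V$.

If there were some $b\in B$, then $R_bF=F\subseteq\Omega$ would force $F\subseteq b^\perp$. So $B=\emptyset$. Consequently $\Omega=V$, $c=0$, $F=M\cap\Sigma$, and $R_aM=M$ for all $a\in A$.

\step{Step 5: $M=V$.} For a unit vector $e$, let $E_e(\lambda)=I+(\lambda-1)ee^{\top}$. This map multiplies the $e$-coordinate by $\lambda$. Fix $a\in A$. For $y\in M$, both $y$ and $R_ay$ lie in $M$, and one of them has non-positive $a$-coordinate. Applying (\ref{inv}) to that one shows that the segment between them lies in $M$. So $E_a(\lambda)M\subseteq M$ for $|\lambda|\le1$.

Let $\Gamma$ be the closure of the group generated by the reflections $R_{a'}$, $a'\in A$. It is a compact group of orthogonal maps preserving $M$. By conjugation, $E_{\gamma a}(\lambda)M\subseteq M$ for $\gamma\in\Gamma$ and $|\lambda|\le1$.

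The convex hull of the matrices $(\gamma a)(\gamma a)^\top$, $\gamma\in\Gamma$, is compact and invariant under conjugation by $\Gamma$. Its unique element of least Frobenius norm therefore commutes with $\Gamma$. That element is symmetric, has trace one, and has invariant eigenspaces. By (\ref{irr}) it is $I/d$, where $d=\dim V$. Hence
$$I/d=\sum_{l=1}^m\alpha_l\,e_le_l^\top,\qquad\alpha_l>0,\quad e_l\in\Gamma a.$$
Conjugating this identity, we may assume that $e_1=a$. For $t>0$ and large integers $\nu$, the map
$$\Big(1+\frac{t}{\nu d}\Big)\prod_{l=2}^mE_{e_l}\Big(1-\frac{t\alpha_l}{\nu}\Big)=I+\frac{t\alpha_1}{\nu}aa^\top+O(\nu^{-2})$$
sends $M$ into $M$. Its $\nu$-th power tends to $E_a(\exp(t\alpha_1))$. Since $M$ is closed, $E_a(\lambda)M\subseteq M$ for $\lambda>1$ as well. Composing with $R_a$ covers all real $\lambda$. Thus
\begin{equation}\label{line}
y\in M,\quad a\in A,\quad a\cdot y\ne0\quad\Longrightarrow\quad y+\re a\subseteq M.
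\end{equation}

Such a pair $y,a$ exists, because $M\ne\{0\}$ and $A$ spans $V$. Rescaling and taking limits gives $\re a\subseteq M$. Let $W\neq\{0\}$ be a linear subspace of largest dimension contained in $M$. If $a'\in A$ is not orthogonal to $W$, then (\ref{line}) applies to a dense subset of $W$. So $W+\re a'\subseteq M$, and hence $a'\in W$. Therefore $W$ is invariant under all the reflections, and $M=W=V$ by (\ref{irr}).

\step{Step 6: The contradiction.} Choose a basis $a_1,\dots,a_d$ of $V$ from $A$. Put $z_0=0$ and $z_l=z_{l-1}-t_la_l$, where $t_l>2|z_{l-1}|$. Then $|z_l|>|z_{l-1}|$, and so $z_d\to z_{d-1}\to\dots\to z_0\in Q$. The admissible vectors $(t_1,\dots,t_d)$ form a non-empty open set. Hence the points $z_d=-\sum_lt_la_l$ fill a non-empty open subset of $V$. This subset lies in $O_d$, contradicting $M=V$. \qed

\head{The remainder of the proof of Proposition 1}

\step{Step 1: Restriction to a polytope.} There are a polytope $Y$ with $C\subseteq Y\subseteq Z$ and a point $c\in K\cap\ri Y$. If $K$ meets $\ri C$, take $Y=C$. Otherwise take $c\in K\cap\ri Z$, and let $Y$ be the convex hull of $C$ and a small simplex which is a neighbourhood of $c$ in $Z$.

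By Fact 2, one domination leads from any point of $Z\setminus Y$ into $Y$. From now on we work in the affine hull of $Y$, which we may assume is not a single point. Describe $Y$ by its facet inequalities, indexed by $J_0$. All of them are strict at $c$. Add, for each $S\in\mathcal W$, finitely many inequalities describing $P_S$, and normalize all normals. By Fact 2, the whole collection has solution set $K$.

\step{Step 2: Policies near the core.} Let $p\in K$. The vector $c-p$ shows that $(A_p,B_p)$ is regular. Lemmata 1 and 2 provide a ball $U_p$ and a number $T_p$ such that, from each point of $Y\cap U_p$, a sequence of at most $T_p$ steps leads through $Y$ into $K$.

Consider one such step, from $y$ to $x$, with $x-y\in\cone(B_p\cup\{a\})$. The vector $a$ is the normal of an inequality which is tight at $p$ and valid on some $P_S$, $S\in\mathcal W$. The facet inequalities of $Y$ are valid on $P_S$ too. Hence $(x-y)\cdot(q-p)\ge0$ for all $q\in P_S$. Since $|x-p|<|y-p|$, (\ref{id}) shows that every member of $S$ prefers $x$ to $y$. So the sequence is a path, and $\tau\le T_p$ on $Y\cap U_p$.

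Finitely many of these balls cover $K$. Thus there are an open set $U\supseteq K$ and a number $T'$ such that $\tau\le T'$ on $Y\cap U$.

\step{Step 3: The other policies.} The continuous function $\max_{S\in\mathcal W}|y-\pi_{P_S}(y)|$ is positive on the compact set $Y\setminus U$, so it is at least some $\eta>0$ there. From $y\in Y\setminus U$, go to its projection on a farthest $P_S$. This is a domination and stays in $Y$. By Fact 1 it lowers $|y-c|^2$ by at least $\eta^2$. So $U$ is entered within $(\operatorname{diam}Y)^2/\eta^2$ steps, and
$$T(G)\le1+(\operatorname{diam}Y)^2/\eta^2+T'.$$
\qed

\head{Proof of the Corollary.} By Proposition 1 it suffices to show that $K$ meets $\ri C$. If $\#N\le2$, then $K=C$, so let $\#N\ge3$. Take a point of $K$ as the origin, choosing in case (a) one which is not an ideal point. Suppose that $0\notin\ri C$. Then there is $w$ with $w\cdot\bar x_i\ge0$ for all $i$, strictly for $m_+\ge1$ voters. Let $m_0$ be the number of voters with ideal point $0$.

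Let $v$ be orthogonal to no non-zero ideal point in $w^\perp$, and let $\varepsilon>0$ be small. By Fact 2, each of the two half-spaces $\{x:(w\pm\varepsilon v)\cdot x>0\}$ contains at most $\#N/2$ ideal points. The two counts add up to $\#N-m_0+m_+$. So $m_0\ge m_+\ge1$, which is impossible in case (a).

In case (b) we get $m_0=m_+=1$, and both counts equal $\#N/2$. Hence every such $v$ splits the $\#N-2$ non-zero ideal points in $w^\perp$ evenly. By Fact 3, two of them are collinear with the ideal point $0$, a contradiction. \qed

\medskip
The lower bounds need one more lemma.

\head{Lemma 3} {\em Let $p,y$ be non-zero vectors making an angle $\alpha$, with $|y|\le|p|\cos\alpha$. If $|x|<|y|$ and $|x-p|<|y-p|$, then $x\ne0$ and the angle between $x$ and $p$ is less than $\alpha$.}

\head{Proof.} Otherwise $x\cdot p\le|x||p|\cos\alpha$, and then
$$|x-p|^2-|y-p|^2\ge(|y|-|x|)\,(2|p|\cos\alpha-|y|-|x|)>0.$$
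\qed

\head{Proof of Proposition 2.} Put $x_0=0$. Let $L,L'$ be two of the lines $L_j$ which make the angle $\theta$. Alternating between two such lines is the device of Bhattacharya and Ciardiello (2026), who build on McKelvey (1976) and Miller et al. (1989). Step 1 is a quantitative form of it.

\step{Step 1: $\tau(y)\le T_\theta$ whenever $0<|y|\le r$.} By (\ref{id}) and (\ref{pair}), $x\succ y$ whenever $|x|<|y|$ and $x-y$ is orthogonal to some $L_j$. In particular, $0\succ y$ if $y$ is orthogonal to $L$ or to $L'$.

Suppose that $\alpha=\angle(y,L)<\pi/2$. In the plane spanned by $L$ and $L'$, take the line through $0$ at angle $\beta=\min\{\alpha,\pi/2-\theta\}$ from $L$, on the side away from $L'$. Let $z$ be the point of this line which has the same projection on $L$ as $y$. Then
$$0<|z|=|y|\frac{\cos\alpha}{\cos\beta}\le|y|,\qquad\angle(z,L')=\min\{\alpha+\theta,\pi/2\}.$$
We claim that $\tau(y)\le\tau(z)+1$. This is clear if $z=y$. Otherwise every point $z'$ strictly between $y$ and $z$ dominates $y$. A policy dominating $z$ also dominates all $z'$ close enough to $z$. Since $z\notin K$, we can therefore choose $z'$ with $\tau(z')\le\tau(z)$.

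The same argument applies with $L$ and $L'$ exchanged. By the triangle inequality for angles, $y$ makes an angle of at least $\theta/2$ with one of them. Starting with that line and alternating, we reach a point orthogonal to $L$ or $L'$ after at most $\lceil\frac\pi{2\theta}-\frac12\rceil=T_\theta-1$ rounds. One more domination gives $\tau(y)\le T_\theta$.

\step{Step 2: Parts (ii) and (iii).} Suppose that $r\ge R$ and $|y|>r$. By Fact 1, every voter prefers $y^*=ry/|y|$ to $y$. Any policy dominating $y^*$ thus dominates $y$, and $\tau(y)\le\tau(y^*)\le T_\theta$. This proves (ii).

For (iii), project alternately on the segments joining the pair on $L$ and the pair on $L'$. By Fact 1 and (\ref{pair}), each projection which changes the policy is a domination. After the first projection the norm is at most $R$. Each later one multiplies the norm by at most $\cos\theta$, since both segments contain $0$. So after $m+1$ projections we are at $0$ or Step 1 applies.

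\step{Step 3: Part (i).} Write $T=T(G)$, so that $1\le T<\infty$. For a unit vector $e$ put $\rho=\max_j\angle(e,L_j)$. We show that
\begin{equation}\label{low}
\rho+(T-1)\theta\ge\pi/2.
\end{equation}
Suppose not. Choose $y_0=\varepsilon e\in Z$ with $0<\varepsilon\le\cos(\rho+(T-1)\theta)\min_i|\bar x_i|$. Let $y_0,\dots,y_m$ be any path with $m\le T$. By Fact 2 the norms decrease along it. We prove by induction that $y_s\ne0$ and that $\angle(y_s,L_j)\le\rho+s\theta$ for all $j$.

Assume this for some $s<m$. By (\ref{pair}), both members of the pair on some line $L_l$ prefer $y_{s+1}$ to $y_s$. One of their ideal points makes the angle $\angle(y_s,L_l)\le\rho+(T-1)\theta$ with $y_s$. Lemma 3 gives $y_{s+1}\ne0$ and $\angle(y_{s+1},L_l)<\rho+s\theta$. Every $L_j$ is within $\theta$ of $L_l$, which completes the induction. Thus $\tau(y_0)>T$, a contradiction.

Taking $e\in L$ in (\ref{low}) gives $T\ge\pi/(2\theta)$. For the stronger bound there are two cases.

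Case 1: $\theta\ge\pi/3$. Then $T_\theta=2$. Choose $e$ orthogonal to no $L_j$. Then $\rho<\pi/2$, and (\ref{low}) gives $T\ge2$.

Case 2: $\theta<\pi/3$. Let $e$ bisect the acute angle between $L$ and $L'$. If $\#N=4$, there are no other lines. If $k=2$, any line within $\theta$ of both $L$ and $L'$ lies in this acute angle, because $3\theta<\pi$. Either way $\rho=\theta/2$, and (\ref{low}) gives $T\ge T_\theta$. \qed

\head{Proof of Proposition 3(i).} Let $Z$ be the closed upper half-plane, and let
$$\bar x_1=(-1,0),\quad\bar x_2=(0,0),\quad\bar x_3=(1,0),\quad\bar x_4=(\cos\tfrac\pi6,\sin\tfrac\pi6).$$
By Fact 2, $K=\{0\}$. Let $H$ be the set of points $y$ with $0<|y|\le1/2$ and polar angle in $[0,\pi/3]$. Suppose that $y\in H$ and $x\succ y$. Then $|x|<|y|$, and voter 3 or voter 4 prefers $x$. By Lemma 3, $x\ne0$, and $x$ makes an angle less than $\pi/3$ with $\bar x_3$ or less than $\pi/6$ with $\bar x_4$. Since $x\in Z$, in both cases $x\in H$. So no path leaves $H$. \qed

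\head{Proof of Proposition 3(ii).} Write $x=(s,t)$ and let $Z=[-4,4]\times[-2,2]$. Put
$$\psi(s)=s^2(s-1)(s-2),\qquad\phi(s,t)=\psi(s)+t^2/2,$$
$$\phi_1=\phi_2=\phi,\qquad\phi_3=(1+\delta t)\phi,\qquad 0\le\delta<1/2,$$
and $a_1=(12,1)$, $a_2=(12,-1)$, $a_3=(24,0)$. The voters are $j^+$ and $j^-$ for $j=1,2,3$, with pay-offs
$$u_j^\pm=-\exp(-v_j^\pm),\qquad v_j^\pm(x)=\pm a_j\cdot x-\phi_j(x).$$
We show that every sufficiently small $\delta>0$ gives the required example.

\step{Step 1: Concavity and ideal points.} We have $\psi'(s)=s(4s^2-9s+4)$ and $\psi''(s)=12s(s-\frac32)+4$. Thus $\psi''>0$ outside $[0,\frac32]$, while $\psi''\ge-3$ and $|\psi'|\le6$ on $[0,\frac32]$.

First let $\delta=0$, and write $g=(g_1,g_2)=\nabla v_j^\pm$. The Hessian of $u_j^\pm$ is a negative multiple of $\operatorname{diag}(\psi'',1)+gg^\top$. The latter matrix is positive definite where $\psi''>0$. For $s\in[0,\frac32]$ we have $|g_1|\ge6$ and $|g_2|\le3$, so its determinant satisfies
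$$\psi''(1+g_2^2)+g_1^2\ge-30+36>0.$$
Its lower right entry is positive, so it is positive definite there too. By compactness, the Hessians remain negative definite on $Z$ for small $\delta$.

For $\delta=0$ the ideal points solve $\nabla\phi=\pm a_j$. They are
$$(\sigma_{-24},0),\quad(\sigma_{-12},\pm1),\quad(\sigma_{12},\pm1),\quad(\sigma_{24},0),$$
where $\psi'(\sigma_b)=b$ and $-4<\sigma_{-24}<\sigma_{-12}<0<\sigma_{12}<\sigma_{24}<4$. These points are interior, distinct and non-zero, and no three are collinear. Unique maximizers vary continuously with $\delta$, so these properties persist for small $\delta$.

\step{Step 2: A set which no path leaves.} Every majority contains both $j^+$ and $j^-$ for some $j$, and $v_j^++v_j^-=-2\phi_j$. Hence
\begin{equation}\label{pot}
x\succ y\quad\Longrightarrow\quad\phi_j(x)<\phi_j(y)\text{ for some }j.
\end{equation}
On $Z$, each $\phi_j$ has the sign of $\phi$. So no path leaves the non-empty open set $\{\phi<0\}$. This set lies in the strip $1<s<2$, at distance at least $1$ from the origin.

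\step{Step 3: The core is $\{0\}$.} If $x\succ0$, then by concavity $\varepsilon x\succ0$ for all $\varepsilon\in(0,1]$. This contradicts (\ref{pot}), since $\phi(0)=0$ and $\phi\ge0$ near $0$. So $0\in K$.

For $\delta=0$, every point of $Z$ other than the three critical points of $\phi$ is dominated. At a boundary point, all voters gain from a small inward move perpendicular to a side containing that point. At an interior point with $\nabla\phi\ne0$, choose $a_j$ not parallel to $\nabla\phi$, and a direction $w\perp a_j$ with $w\cdot\nabla\phi<0$. A small move along $w$ benefits $j^+$, $j^-$ and at least one member of each other pair.

Fix a small open neighbourhood $U$ of the three critical points, interior to $Z$. Being dominated is an open condition in $(x,\delta)$, and $Z\setminus U$ is compact. So $K\subseteq U$ for small $\delta$. By taking $U$ and then $\delta$ small, we make the six gradients $\nabla v_j^\pm$ as close as we like to $\pm a_j$ throughout $U$.

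Now let $\delta>0$ be small and $x\in K$. No direction has positive inner product with four of the gradients at $x$. By Fact 3 they form opposite pairs, and closeness to $\pm a_j$ forces $j^+$ to be paired with $j^-$. Thus $a_j-\nabla\phi_j(x)$ and $-a_j-\nabla\phi_j(x)$ are parallel, so $\nabla\phi_j(x)\in\re a_j$. For $j=1,2$ this gives $\nabla\phi(x)=0$. Then $\nabla\phi_3(x)=(0,\delta\phi(x))\in\re a_3$ gives $\phi(x)=0$. The only multiple root of $\psi$ is $0$, so $x=0$. \qed

\section{A couple of concluding remarks}

Paired situations with six or more voters require an exact alignment of the ideal points. Proposition 1 also covers rules whose core is robustly non-empty. For example, if the winning coalitions are those with at least $q$ members, where $k\,\#N/(k+1)<q\le\#N$, then the core is non-empty for every configuration of ideal points (Greenberg, 1979). With Euclidean preferences and $Z=\re^k$, it is therefore always reached in a bounded number of steps.

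The bound in Proposition 1 must depend on the configuration: four voters at the vertices of a thin rectangle make $\theta$ in Proposition 2 arbitrarily small. We have no explicit bound for general voting rules. We also leave open whether an example like that in Proposition 3(ii) exists with only four voters in the plane.

\section*{References}

\begin{description}

\item Bhattacharya, A., Ciardiello, F. (2022). On spatial majority voting with an even (vis-a-vis odd) number of voters: a note. arXiv:2208.06849.

\item Bhattacharya, A., Ciardiello, F. (2026). On accessibility of the core in mutidimensional spatial majority voting situations. arXiv:2609.10029.

\item Burchard, A., Chambers, G. R., Dranovski, A. (2017). Ergodic properties of folding maps on spheres. Discrete and Continuous Dynamical Systems, 37: 1183-1200. arXiv:1509.02454.

\item Cox, G. W. (1987). The uncovered set and the core. American Journal of Political Science, 31: 408-422.

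\item Feld, S. L., Grofman, B., Miller, N. R. (1989). Limits on agenda control in spatial voting games. Mathematical and Computer Modelling, 12: 405-416.

\item Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. Econometrica, 47: 627-636.

\item K\'oczy, L. \'A. (2006). The core can be accessed with a bounded number of blocks. Journal of Mathematical Economics, 43: 56-64.

\item McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. Journal of Economic Theory, 12: 472-482.

\item Miller, N. R., Grofman, B., Feld, S. L. (1989). The geometry of majority rule. Journal of Theoretical Politics, 1: 379-406.

\item Motzkin, T. S., Schoenberg, I. J. (1954). The relaxation method for linear inequalities. Canadian Journal of Mathematics, 6: 393-404.

\item Plott, C. R. (1967). A notion of equilibrium and its possibility under majority rule. American Economic Review, 57: 787-806.

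\item Sengupta, A., Sengupta, K. (1996). A property of the core. Games and Economic Behavior, 12: 266-273.

\end{description}

\end{document}
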